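# The price of positive definiteness for polynomial estimators of autocovariance

Claude

*Autonomous unpublished manuscript*

**Summary.** Hall and Patil turn their estimator of the autocovariance of a random field into a covariance function by deleting the negative part of its Fourier transform. We ask whether such a nonlinear step can be avoided. Consider a Gaussian field on $\mathbb R^d$, of bounded range, whose spectral density is at most $(1+|\theta|)^{-s}$ with $s>d$. It is observed at Poisson sites of expected number $n$. Among estimators that are polynomials of fixed degree in the data and are always covariance functions, we find the exact order of minimax integrated squared error over a ball. At fixed intensity this order is an explicit power of $\log\log n/\log n$ (one value of $s$ is excepted when $d=1$), whereas the nonlinear step gives a power of $1/n$. We also find the exact order for all intensities of at least $\log n$. In that range, polynomial estimators attain the parametric rate only if $d\le4$, and they then need the square of the intensity that suffices with the nonlinear step.

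*Mathematics Subject Classification (2020):* 62M30, 62M15, 62G20

## 1 Introduction

The sample autocovariance of a time series, with the length of the series as divisor, is a quadratic form in the data and is a covariance function whatever the data may be. The kernel estimator which Hall and Patil (1994) devised for a random field observed at scattered sites has the first property but not the second. They obtain the second, which is needed for simulation, by *clipping*: negative values of the Fourier transform are replaced by zero. This paper asks whether a step of that kind is necessary. Might some other weighting of the products $X(t_i)X(t_j)$, adapted as carefully as we please to the sites, give a covariance function automatically and with comparable accuracy?

For Poisson sites of fixed intensity the answer is no, even if polynomials of any fixed degree are allowed. Consistency is possible, but the best rate is logarithmic. For a planar Gaussian field of bounded range whose spectral density is $O(|\theta|^{-3})$, as for a covariance with a cusp at the origin, the best mean integrated squared error is of exact order
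$$(\log\log n/\log n)^{6/5}.$$
A clipped estimator achieves $O(n^{-2/3})$.

The explanation has three parts. (i) A linear combination of observations can be concentrated near one frequency only if the sites are dense throughout a large window. (ii) Consequently there are functions that yield non-negative definite matrices at the sites, although their Fourier transforms are appreciably negative. (iii) The expectation of a polynomial estimator is a polynomial in the covariance. If it is accurate for true covariances then, by extrapolation, it is accurate for these false ones, and that is incompatible with positivity. The optimal rate is therefore set by the densest clusters among the sites.

We measure error mainly over a fixed ball, as in Theorem 3.1 of Hall and Patil. Our basic lower bound holds for arbitrary sites. The matching upper bounds are for Poisson sites, and assume that the mean is known.

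Section 2 defines the estimators and records the performance of a clipped one. Section 3 states our results, and Sect. 4 contains the proofs.

Clipping was also studied by Hall et al. (1994); see Bilchouris and Olenko (2026) for a recent account. Quadratic estimators for random sites were analysed by Masry (1978) and Matsuda and Yajima (2009). Subba Rao (2018) proposed a non-negative definite estimator, based on the periodogram, so as to dispense with the nonlinear step. Bronez (1988) and Geoga and Beckman (2025) chose periodogram weights to reduce leakage, and our upper bounds use weights in the same spirit. For regularly spaced data it is classical that non-negative smoothing limits the order of bias (Parzen 1957; Politis 2011), and tapering overcomes edge effects only in low dimensions (Dahlhaus and Künsch 1987). There the loss affects only the exponent of a polynomial rate. We know of no earlier lower bound that captures the cost of scattered sites. Our proofs borrow the test-function idea of Korovkin (1960) and an inequality for exponential sums (Borwein and Erdélyi 2006; see also Erdélyi et al. 2020). The role of rare clusters resembles that of rare clearings in the theory of Lifshitz tails (Sznitman 1998).

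## 2 Estimators and their basic properties

Write $\phi^\dagger(\theta)=\int e^{i\theta^Tt}\phi(t)\,dt$, $\langle\theta\rangle=1+|\theta|$ and $\|\phi\|^2=\int_{|t|\le1}\phi^2$. Covariance functions are taken to be real and continuous. Fix $s>d$. Let $\mathscr S$ be the class of real, even, continuous functions $\phi$ such that
$$\phi(t)=0\ \text{ for } |t|\ge1,\qquad |\phi^\dagger(\theta)|\le\langle\theta\rangle^{-s}\ \text{ for all }\theta .$$
Let $\mathscr C$ consist of the covariance functions in $\mathscr S$. This class is convex and contains zero.

A stationary Gaussian field $X$, with zero mean, covariance $\rho\in\mathscr C$ and spectral density $\psi=\rho^\dagger$, is observed at a finite set of sites $\mathscr T=\{t_i\}$. Put $t_{ij}=t_i-t_j$. Except in Theorem 3.1, $\mathscr T$ is a Poisson process of intensity $\mu\ge1$ on $[0,\lambda]^d$, independent of $X$. We take $\lambda\ge4$ and put $n=\mu\lambda^d$.

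A polynomial estimator of degree $k$ has the form
$$\rho^*(t)=\sum_{|\alpha|\le k}a_\alpha(t)\prod_iX(t_i)^{\alpha_i},\tag{2.1}$$
where the coefficients may depend on $s,\lambda,\mu$ and, in any measurable way, on the sites. We call it *valid* if it is a covariance function on $\mathbb R^d$ for every real vector of data. Let $\mathscr P_k$ be the class of valid estimators of degree at most $k$, where $k\ge2$, and define
$$\mathscr R_k=\inf_{\rho^*\in\mathscr P_k}\ \sup_{\rho\in\mathscr C}E\|\rho^*-\rho\|^2 .$$
Centring at the sample mean preserves the form (2.1), so our lower bounds cover centred estimators too.

For comparison we use a version of Hall and Patil's estimator in which the denominator is deterministic and smoothing is done by truncating frequencies. Let $u(x,y)$ be the indicator of the conditions $x\in[1,\lambda-1]^d$ and $|x-y|\le1$. Put
$$\tilde\psi(\theta)=\mu^{-2}(\lambda-2)^{-d}\sum_{i\ne j}u(t_i,t_j)X(t_i)X(t_j)\cos(\theta^Tt_{ij})$$
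for $|\theta|\le(n\mu)^{1/(2s)}$, and $\tilde\psi(\theta)=0$ otherwise. Let $\tilde\rho$ and $\hat\rho$ have Fourier transforms $\tilde\psi$ and $\max(\tilde\psi,0)$, respectively.

**Proposition 2.1** *For a constant $C$ depending only on $d$ and $s$, and all $\rho\in\mathscr C$,*
$$E\int_{\mathbb R^d}(\hat\rho-\rho)^2\le E\int_{\mathbb R^d}(\tilde\rho-\rho)^2\le C\{\lambda^{-d}+(n\mu)^{-1+d/(2s)}\}.$$

This is a routine calculation, in the manner of Masry (1978). Note that $\tilde\rho$ is quadratic and that $\hat\rho$ is always a covariance function. Thus either property on its own is compatible with a polynomial rate.

## 3 Integrated squared error of valid polynomial estimators

### 3.1 Summary

Subsection 3.2 bounds bias from below in terms of the local density of the sites. Subsections 3.3 and 3.4 determine the order of $\mathscr R_k$ for fixed and for increasing intensity. Subsection 3.5 quantifies the false covariances responsible for these results, and allows the degree to grow.

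Constants $C$, and those implied by $\asymp$, depend only on $d$, $s$ and $k$, and also on $\mu$ when it is fixed. We write
$$N=(\log n/\log\log n)^{1/d},\qquad \delta_n=N^{-2s/(s+2)}.$$

### 3.2 Arbitrary sites

Let $m(L)$ equal $L^{-d}$ times the greatest number of sites in a closed ball of radius $L$.

**Theorem 3.1** *For any nonempty finite set of sites, any $\rho^*\in\mathscr P_k$ and all $B,L\ge1$,*
$$\sup_{\rho\in\mathscr C}\|E\rho^*-\rho\|^2\ge C^{-1}B^d\min\{B^{-s}L^{-2},\,m(L)^{-s/d}\}^2 .$$

*Remark 3.1* The total number of sites does not enter, and nor does the richness of the set of lags $t_{ij}$. Taking $B=L=1$, we see that valid estimators of fixed degree cannot be consistent in mean square, uniformly over $\mathscr C$, if the number of sites per unit ball stays bounded.

### 3.3 Fixed intensity

**Theorem 3.2** *Let $\mu$ and $k\ge2$ be fixed, and suppose $2s^2\ne d(s+2)$. Then, as $n\to\infty$,*
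$$\mathscr R_k\asymp\Big(\frac{\log\log n}{\log n}\Big)^{\gamma},\qquad\gamma=\frac1d\min\Big\{\frac{4s}{s+2},\,2s-d\Big\}.$$
*The order is attained by a quadratic estimator.*

*Remark 3.2* If $d\ge2$ then $\gamma=4s/\{d(s+2)\}$. The only excluded case is $d=1$, $s=(1+\sqrt{17})/4$. There the lower bound holds as stated, and our upper bound has an extra factor $\log\log n$.

*Remark 3.3* By Proposition 2.1, the clipped estimator has risk $O(n^{-1+d/(2s)})$. Risk $\varepsilon$ therefore costs polynomially many sites with clipping, and at least $\exp(\varepsilon^{-1/\gamma})$ sites, for small $\varepsilon$, with a valid estimator of fixed degree. The optimal quadratic estimator is of theoretical interest only, since it uses nothing but rare dense clusters.

### 3.4 Increasing intensity

In the asymptotic regime of Hall and Patil, the intensity grows as a power of $n$. The next result includes that regime.

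**Theorem 3.3** *Let $k\ge2$ be fixed. Uniformly in $\lambda\ge4$ and $\mu\ge\log n$,*
$$\mathscr R_k\asymp\lambda^{-d}+\lambda^{-4}+\mu^{1-2s/d}.$$
*The order is attained by a quadratic estimator.*

*Remark 3.4* No estimator of any kind improves on the parametric rate $\lambda^{-d}$, as the proof shows. Put $b=d^2/(2s-d)$. By Proposition 2.1, clipping attains that rate in every dimension once $\mu\ge\lambda^{b/2}$. By Theorem 3.3, valid polynomial estimators attain it if and only if $d\le4$ and $\mu\lambda^{-b}$ is bounded away from zero.

*Remark 3.5* The term $\lambda^{-4}$ is the familiar edge effect of tapering. We have not determined the exact order when $\mu\to\infty$ more slowly than $\log n$.

### 3.5 False covariances, and polynomials of high degree

One might check a proposed covariance model by verifying that its matrix at the sites is non-negative definite. The worst error to escape this check is
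$$\Delta=\sup\{-\phi^\dagger(\theta):\ \theta\in\mathbb R^d,\ \phi\in\mathscr S,\ (\phi(t_{ij}))\text{ non-negative definite}\}.$$

**Theorem 3.4** *If $\mu$ is fixed then $C^{-1}\delta_n\le\Delta\le C\delta_n$ with probability tending to one.*

**Theorem 3.5** *Let $\mu$ be fixed. There is a line segment $\mathscr L\subset\mathscr C$, not depending on $n$, such that for all large $n$, all $k$ and all $\rho^*\in\mathscr P_k$,*
$$\sup_{\rho\in\mathscr L}E\int_{\mathbb R^d}(\rho^*-\rho)^2\ge C^{-1}\delta_n^{2+d/2}\exp(-Ck\delta_n^{1/2}).$$
*Here $C$ does not depend on $k$.*

*Remark 3.6* For error over the whole space, a logarithmic barrier is thus present even in a one-parameter model. A rate $n^{-\varepsilon}$ requires degree at least a constant multiple of $\delta_n^{-1/2}\log n$.

## 4 Proofs

Let $q$ be the least even integer exceeding $s$. Choose a smooth, even $\chi\ge0$, supported in the unit ball, with $\int\chi^2=(2\pi)^{-d}$. Then $K=(\chi^\dagger)^2$ is a rapidly decreasing probability density, bounded away from zero on the unit ball. Put $K_L(\omega)=L^dK(L\omega)$, whose Fourier transform vanishes outside the ball of radius $2L$. We often use $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$.

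### Proof of Theorem 3.1

**Step (a).** *Leakage.* For real numbers $c_j$ put $S(\omega)=|\sum c_je^{i\omega^Tt_j}|^2$. This function is even, and
$$\sum_i\sum_jc_ic_j\phi(t_{ij})=(2\pi)^{-d}\int S\phi^\dagger .$$
Write $D=\min(|\omega-\theta|,|\omega+\theta|)$. Say that the sites *leak at scales* $(L,R)$ if, for all real $c_j$ and all $\theta$,
$$\int_{D\le1/L}S(\omega)\,d\omega\le C_0\int_{D>1/L}S(\omega)(1+D/R)^{-s}\,d\omega .\tag{4.1}$$
We prove the following, for suitable $C_0,C_1\ge1$ depending only on $d$ and $s$.

(i) If each ball of radius $L$ contains at most $M$ sites, where $M\ge1$, then the sites leak at scales $(L,\,C_1M^{1/d}/L)$.

(ii) If the sites lie in $[0,\lambda]^d$, then they leak at scales $(C_1\lambda,1)$.

It suffices to find $\Lambda$, with $0\le\Lambda(\omega)\le\min\{1,C(1+|\omega|/R)^{-s}\}$, such that
$$\int_{|\omega-\theta|\le1/L}S\le\tfrac14\int S(\omega)\Lambda(\omega-\theta)\,d\omega.\tag{4.2}$$
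Indeed, since $S$ is even, the left side of (4.1) is then at most half the integral on the right of (4.2). The contribution from $D\le1/L$ may be absorbed on the left, and elsewhere we use $|\omega-\theta|\ge D$.

To prove (i), let $V$ be a linear combination of at most $M$ functions $e^{i\omega^Tt_j}$. Their span is translation invariant. Take an orthonormal basis $\{e_l\}$ of the span in $L^2(|\omega|\le R)$. The integral of $\sum|e_l|^2$ over this ball is at most $M$, so $\sum|e_l(\omega_0)|^2\le CMR^{-d}$ at some point $\omega_0$ of the ball. Applying the Cauchy–Schwarz inequality to $V(\cdot-\omega_0+\theta)$ at $\omega_0$ gives
$$|V(\theta)|^2\le CMR^{-d}\int_{|\omega-\theta|\le2R}|V|^2.\tag{4.3}$$
Now take $V_x(\omega)=\sum c_j\chi\{(t_j-x)/L\}e^{i\omega^Tt_j}$. Expanding the square shows that
$$\int|V_x(\omega)|^2dx=(2\pi)^{-d}L^d(S*K_L)(\omega).$$
Integrating (4.3) over $x$, we obtain
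$$C^{-1}L^d\int_{|\omega-\theta|\le1/L}S\le(S*K_L)(\theta)\le CMR^{-d}\int S(\omega)\Lambda(\omega-\theta)\,d\omega,$$
where $\Lambda(\omega)=\int_{|v|\le2R}K_L(\omega-v)\,dv\le1$. This yields (4.2) if $R=C_1M^{1/d}/L$ with $C_1$ large. Since $RL\ge1$ and $K$ decreases rapidly, $\Lambda$ has the required decay.

To prove (ii), let $\chi_1$ be smooth, compactly supported and equal to 1 on $[0,1]^d$. Then $c_j=c_j\chi_1(t_j/\lambda)$. By Fourier inversion and the Cauchy–Schwarz inequality,
$$S(\theta)\le C\int|\chi_1^\dagger(v)|\,S(\theta-v/\lambda)\,dv\le C\lambda^d\int S(\omega)\langle\omega-\theta\rangle^{-s}d\omega.\tag{4.4}$$
Integration over a ball of radius $1/(C_1\lambda)$ gives (4.2), with $\Lambda=\langle\cdot\rangle^{-s}$.

**Step (b).** *False covariances.* Let $f$ be a small multiple of $\langle\cdot\rangle^{-s}*K_{1/4}$, so that
$$C^{-1}\langle\omega\rangle^{-s}\le f(\omega)\le\tfrac12\langle\omega\rangle^{-s}.$$
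It is the spectral density of a covariance $\sigma$ vanishing for $|t|\ge\frac12$. For $|v|\le\frac12$, the covariance $\sigma_v$ with spectral density $f(\omega)(1+\cos v^T\omega)$ belongs to $\mathscr C$.

Let $U$ be uniform on the ball of radius $a\le\frac14$ about the origin. Put
$$\kappa(\theta,\omega)=E(\cos U^T\theta-\cos U^T\omega)^2,$$
and let $\phi_{\theta,\tau}$ have Fourier transform $f(\omega)\{\kappa(\theta,\omega)-\tau\}$. That transform equals $-\tau f(\theta)$ at $\omega=\theta$. We claim that if the sites leak at scales $(L,R)$, with $L\ge1$, then $(\phi_{\theta,\tau}(t_{ij}))$ is non-negative definite whenever
$$0\le\tau\le\varepsilon_0\min(1,|\theta|^2)\min\{L^{-2},(\langle\theta\rangle/R)^s\}.\tag{4.5}$$
Here $\varepsilon_0\in(0,1]$, and the constants in this step, depend only on $d,s,a$.

Each one-dimensional projection of $U$ has a bounded density. Hence there is $\eta>0$ such that, for every $v$, $|\sin(U^Tv/2)|\ge\eta\min(1,|v|)$ with probability at least $\frac34$. Also,
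$$(\cos x-\cos y)^2=4\sin^2\tfrac12(x-y)\,\sin^2\tfrac12(x+y),$$
and the larger of $|\omega\pm\theta|$ is at least $|\theta|$. Therefore
$$\kappa(\theta,\omega)\ge b_\theta\min(1,D^2),\qquad b_\theta=2\eta^4\min(1,|\theta|^2).$$

For small $\varepsilon_0$ it follows that $\kappa-\tau\ge\frac12b_\theta\min(1,D^2)$ on $\{D>1/L\}$. Moreover $f(\omega)\ge C^{-1}(\langle\theta\rangle+D)^{-s}$ everywhere, and $f(\omega)\le C\langle\theta\rangle^{-s}$ on $\{D\le1\}$. By (4.1), $\langle\theta\rangle^s\int Sf(\kappa-\tau)$ is at least
$$\int_{D>1/L}S\,\Big[C^{-1}b_\theta\min(1,D^2)(1+D/\langle\theta\rangle)^{-s}-C\tau(1+D/R)^{-s}\Big]d\omega .$$
For small $\varepsilon_0$, (4.5) makes the bracket non-negative. When $D\le1$ this is because $D^2>L^{-2}$. When $D>1$ it is because $(1+D/R)/(1+D/\langle\theta\rangle)\ge\min(1,\langle\theta\rangle/R)$. The claim follows.

**Step (c).** *Structure of a valid estimator.* Fix the sites and $\rho^*\in\mathscr P_k$. Each $a_\alpha$ is a linear combination of the values of $\rho^*$ at finitely many data vectors. By Bochner's theorem it is the cosine transform of a finite, symmetric signed measure. Let $\nu$ be the sum of the total variations of these measures. At data vector $x$ we may then write
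$$\rho^*(t)=\int\cos(\theta^Tt)\,p_\theta(x)\,\nu(d\theta),$$
where $p_\theta$ is a polynomial whose coefficients are bounded and even in $\theta$. Validity at rational $x$ implies that, for $\nu$-almost all $\theta$, $p_\theta(x)\ge0$ for all $x$.

Suppose $Z$ is a centred Gaussian vector with covariance matrix $(\phi(t_{ij}))$. By the formula for Gaussian moments,
$$Ep_\theta(Z)=F(\theta;\phi)=\sum_{j=0}^kF_j(\theta;\phi,\ldots,\phi),$$
where $F_j$ is a symmetric $j$-linear form in the entries of the matrix. The right side defines $F$ for every even $\phi$. Outside a $\nu$-null set not depending on $\phi$,
$$F(\theta;\phi)\ge0\quad\text{whenever }(\phi(t_{ij}))\text{ is non-negative definite}.\tag{4.6}$$

Put
$$G_j(\phi_1,\ldots,\phi_j)(t)=\int\cos(\theta^Tt)F_j(\theta;\phi_1,\ldots,\phi_j)\,\nu(d\theta).$$
Let $H_1(\phi)=G_1(\phi)-\phi$, and $H_j=G_j$ for $j\ne1$. The bias of $\rho^*$, given the sites, is $H(\rho)=\sum_jH_j(\rho,\ldots,\rho)$.

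Take $\rho_1,\ldots,\rho_j\in\mathscr C$. Then $H(\sum x_l\rho_l)$ is a polynomial in $x$ of degree at most $k$, and the coefficient of $x_1\cdots x_j$ is $j!\,H_j(\rho_1,\ldots,\rho_j)$. This coefficient is a fixed linear combination of the values of the polynomial at finitely many fixed points of the simplex $\{x_l\ge0,\ \sum x_l\le1\}$. At those points $\sum x_l\rho_l\in\mathscr C$. Also $H_0=H(0)$. Hence, if the sites are random and $\mathscr E$ is any event determined by them,
$$E\{1_{\mathscr E}\|H_j(\rho_1,\ldots,\rho_j)\|\}\le C\sup_{\rho\in\mathscr C}E\{1_{\mathscr E}\|H(\rho)\|\}.\tag{4.7}$$

**Step (d).** *Completion.* Suppose the sites leak at scales $(L,R)$, and $B,L\ge1$. Take $a=1/(4kq)$ and
$$\delta=\varepsilon_0\min\{L^{-2},(B/R)^s\},\qquad\tau(\theta)=\delta\sin^q(a\theta^{(1)}/B).$$
Since
$$\min(1,|\theta|/B)^q\le\min(1,|\theta|^2)\min(1,\langle\theta\rangle/B)^s,$$
the number $\tau(\theta)$ satisfies (4.5) for every $\theta$. Write $\phi_\theta=\phi_{\theta,\tau(\theta)}$. Expanding $\kappa$ gives
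$$\phi_\theta=E\big[\{\cos^2U^T\theta+2\cos U^T\theta-\tau(\theta)\}\,\sigma-2(\cos U^T\theta)\,\sigma_U+\tfrac12\sigma_{2U}\big].$$
Thus $\phi_\theta=\int\beta(\theta,z)\rho_z\,\Pi(dz)$, where $\Pi$ is a probability measure and each $\rho_z\in\mathscr C$. Each $\beta(\cdot,z)$ is an even trigonometric sum, bounded by $C$, whose frequencies have length at most $1/(4k)$. None of $\Pi$, $\rho_z$, $\beta$ depends on the sites.

Put $\zeta(\theta)=K_{1/4}(\theta/B)\ge0$. For $j\le k$ and $z=(z_1,\ldots,z_j)$, define $g_z=\zeta\prod_l\beta(\cdot,z_l)$. Then $g_z^\dagger$ is supported in the unit ball, and $\|g_z^\dagger\|\le CB^{d/2}$. By (4.6), multilinearity and Fourier inversion,
$$\begin{aligned}0&\le(2\pi)^d\int\zeta(\theta)F(\theta;\phi_\theta)\,\nu(d\theta)\\&=\int\zeta(\theta)\phi_\theta^\dagger(\theta)\,d\theta+\sum_{j=0}^k\iint g_z^\dagger(t)\,H_j(\rho_{z_1},\ldots,\rho_{z_j})(t)\,dt\,\Pi^j(dz).\end{aligned}$$
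The first term on the right equals $-\int\zeta\tau f$. It is at most $-C^{-1}\delta B^{d-s}$, because $f(Bx)\ge C^{-1}B^{-s}\langle x\rangle^{-s}$. Therefore
$$\delta B^{d/2-s}\le C\sum_j\int\|H_j(\rho_{z_1},\ldots,\rho_{z_j})\|\,\Pi^j(dz).$$
If the sites leak at scales $(L,R)$ on an event $\mathscr E$, then (4.7) and Jensen's inequality give
$$\sup_{\rho\in\mathscr C}E\|H(\rho)\|^2\ge C^{-1}P(\mathscr E)^2B^d\min\{B^{-s}L^{-2},R^{-s}\}^2.\tag{4.8}$$
The theorem follows from (4.8) for fixed sites, together with (i). For random sites, the left side of (4.8) is a lower bound for the maximum risk. ∎

### Proof of Theorem 3.2

**Step (a).** *Lower bound.* Put $L=N^{s/(s+2)}$. Any ball of radius $L$ that meets $[0,\lambda]^d$ is contained in one of $O(n)$ fixed balls of radius $2L$. The count in each of these is Poisson with mean at most $CL^d$, and so is at least $x$ with probability at most $(eCL^d/x)^x$. For $x$ a large multiple of $N^d$ this is at most $n^{-2}$, since $\log(N/L)\asymp\log\log n$.

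With probability tending to one, therefore, no ball of radius $L$ contains more than $CN^d$ sites. By (i), the sites then leak at scales
$$(L,\,CN^{2/(s+2)})\quad\text{and}\quad(1,\,CN).\tag{4.9}$$
Apply (4.8) with $B=1$ in the first case and $B=N$ in the second. This gives $\mathscr R_k\ge C^{-1}(\delta_n^2+N^{d-2s})$, as required.

**Step (b).** *A periodogram for scattered sites.* We use the standard construction of local polynomial weights (see Wendland 2005, Chap. 3). Call a cube *full* if each of its $J^d$ congruent subcubes contains a site.

For polynomials $p$ of degree less than $q$, $\sup|\nabla p|\le C\sup|p|$ on the unit cube. We may therefore fix $J=J(d,q)$ so that, on a full cube $Q$, $\sup_Q|p|$ is at most twice the maximum of $|p|$ over sites chosen one from each subcube. For $x\in Q$, let $(\ell_i(x))$ be the solution of least Euclidean norm, supported on those sites, of
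$$\sum_i\ell_i(x)p(t_i)=p(x)\quad\text{for all such }p .$$
Its norm is at most 2, so $\sum|\ell_i(x)|\le C$.

Let $W$ be a cube of side $L\ge1$ with lowest corner $x_0$. Put $w(x)=L^{-d/2}w_1\{(x-x_0)/L\}$, where $w_1$ is real, smooth and supported in the unit cube, with $\int w_1^2=1$. Suppose $W$ is partitioned into finitely many sets $W_h$, and that each $x\in W_h$ lies in a full cube $Q(x)\subset W$ belonging to a given grid of mesh $h$. Use $Q(x)$ to define $\ell_i(x)$. Let $\pi_h$ be the proportion of $W$ occupied by $W_h$, and put
$$c_i(\theta)=\int w(x)\ell_i(x)e^{i\theta^Tx}dx,\qquad I(\theta)=\Big|\sum_ic_i(\theta)X(t_i)\Big|^2.$$
We shall prove that, for all $\phi\in\mathscr S$ and all $\theta$,
$$\Big|\sum_i\sum_jc_i(\theta)\overline{c_j(\theta)}\,\phi(t_{ij})-\phi^\dagger(\theta)\Big|\le CL^{-2}\langle\theta\rangle^{-s}+C\Big(\sum_h\pi_h^{1/4}h^{s/2}\Big)^2.\tag{4.10}$$
When $\phi=\rho$, the double sum is $E\{I(\theta)\mid\mathscr T\}$.

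The double sum equals $(2\pi)^{-d}\int|w^\dagger(\omega+\theta)+\sum_h\xi_h(\omega)|^2\phi^\dagger(\omega)\,d\omega$, where
$$\xi_h(\omega)=\int_{W_h}w(x)e^{i\theta^Tx}\Big\{\sum_i\ell_i(x)e^{i\omega^Tt_i}-e^{i\omega^Tx}\Big\}dx .$$

If the $\xi_h$ are omitted, we obtain the Fourier transform at $\theta$ of $\phi(t)A(t/L)$, where $A(t)=\int w_1(x)w_1(x+t)\,dx$. The function $A$ is smooth and even, with $A(0)=1$. Multiply $A(t/L)-1$ by a fixed smooth cutoff equal to 1 on the unit ball. The product and each of its derivatives are $O(L^{-2})$, so its Fourier transform is at most $CL^{-2}\langle\cdot\rangle^{-s-d-1}$ in modulus. Convolution with $\phi^\dagger$ yields the first term in (4.10).

To bound $\xi_h$, let $g(x)=\int_{|\omega|\le\Omega}y(\omega)e^{i\omega^Tx}d\omega$, with $\int|y|^2=1$. By Taylor's theorem, for $x\in W_h$,
$$\Big|\sum\ell_i(x)g(t_i)-g(x)\Big|\le C\min\Big\{\sup_{Q(x)}|g|,\ h^q\max_{|\alpha|=q}\sup_{Q(x)}|\partial^\alpha g|\Big\}.$$
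Now $g=g*\Omega^d\chi_2(\Omega\,\cdot)$ for a fixed Schwartz function $\chi_2$, whence $|g|^2\le C|g|^2*\Omega^d|\chi_2(\Omega\,\cdot)|$. Summing over the cubes of the grid,
$$h^d\sum_Q\sup_Q|g|^2\le C(1+h\Omega)^d .$$
The same bound holds for $\partial^\alpha g$, with an extra factor $\Omega^{2q}$. Since $\int_{W_h}w^2\le C\pi_h$, taking the supremum of $|\int y\,\xi_h|$ over $y$ gives
$$\Big(\int_{|\omega|\le\Omega}|\xi_h|^2\Big)^{1/2}\le C\pi_h^{1/2}\min\{(h\Omega)^q,(h\Omega)^{d/2}\}.$$
Decompose $\mathbb R^d$ into shells of outer radii $\Omega=1,2,4,\ldots$, and use $d<s<q$ and $\int|w^\dagger|^2=(2\pi)^d$. We obtain
$$\int|\xi_h|^2\langle\omega\rangle^{-s}d\omega\le C\pi_hh^s,\qquad\int|\xi_h(\omega)\,w^\dagger(\omega+\theta)|\langle\omega\rangle^{-s}d\omega\le C\pi_h^{1/2}h^s .$$
Minkowski's inequality and $\pi_h\le1$ now give (4.10).

**Step (c).** *Upper bound.* Let $N_1$ be the integer part of $N/(8J)$. For $B=1,2,4,\ldots$ not exceeding $N_1$, put
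$$h_B=(B^sN_1^2)^{-1/(s+2)},\qquad L_B=N_1h_B .$$
Then $N_1^{-1}\le h_B\le1\le L_B\le N_1$, and $B^{-s}L_B^{-2}=h_B^s$.

For each $B$, place at least $C^{-1}n/N^d$ cubical windows of side $L_B$ in $[0,\lambda]^d$, at mutual distances at least 1. Divide each into $N_1^d$ cells of side $h_B$, and call the window *complete* if all its cells are full. Windows are complete independently, each with probability
$$\{1-\exp(-\mu h_B^d/J^d)\}^{(JN_1)^d}\ge(CN_1^d)^{-(JN_1)^d}\ge n^{-1/4}$$
for large $n$. By Chebyshev's inequality there are at least $n^{1/2}$ complete windows for every $B$, except with probability $O(n^{-1/2})$. In the exceptional case put $\rho^*=0$.

Otherwise, for $B/2<|\theta|\le B$ (or $|\theta|\le1$ when $B=1$), let $\psi^*(\theta)$ be the average of $I(\theta)$ over the complete windows for $B$. Let $\psi^*$ vanish at higher frequencies, and let $\rho^*$ be its inverse Fourier transform. Since $\psi^*$ is even and non-negative, $\rho^*\in\mathscr P_2$.

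Condition on the sites. By (4.10), $\psi^*(\theta)$ has bias at most $Ch_B^s$ in modulus. The periodograms being averaged are independent, because $\rho$ has range at most 1. Their variances are at most $3\{E(I\mid\mathscr T)\}^2\le C$. By Parseval's identity,
$$E\|\rho^*-\rho\|^2\le C\Big(N_1^{-4s/(s+2)}\sum_BB^{d-2s^2/(s+2)}+N^{d-2s}+N^dn^{-1/2}\Big).$$
The series is geometric. Its ratio is not 1 unless $2s^2=d(s+2)$, so it is bounded by a constant times the sum of its first and last terms. The right side is therefore at most $C(\delta_n^2+N^{d-2s})$. In the excluded case the series has $O(\log\log n)$ equal terms. ∎

### Proof of Theorem 3.3

**Step (a).** *Lower bound.* Since $\mu\ge\log n$, the Poisson tail bound used above shows that, with probability at least $\frac12$, no unit ball contains more than $C\mu$ sites. Then (i) and (4.8), with $L=1$ and $B=\mu^{1/d}$, give the term $\mu^{1-2s/d}$. Likewise (ii) and (4.8), with $B=1$, give $\lambda^{-4}$.

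The term $\lambda^{-d}$ applies to all estimators. Let $\sigma'$ have as its spectral density a positive multiple $f'\le f$ of $K_{1/4}$. Compare $\sigma$ with $\sigma+\varepsilon\sigma'$, where $0<\varepsilon\le1$; both lie in $\mathscr C$. Let $\Sigma,\Sigma'$ be the matrices of $\sigma,\sigma'$ at the sites. The eigenvalues $r_l$ of $\Sigma^{-1}\Sigma'$ lie in $[0,1]$. Writing $e_\theta=(e^{i\theta^Tt_j})_j$, we have by (4.4)
$$\bar e_\theta^{\,T}\Sigma^{-1}e_\theta\le2\sup_c\frac{S(\theta)}{c^T\Sigma c}\le C\lambda^d\langle\theta\rangle^s .$$
Hence
$$\sum r_l=(2\pi)^{-d}\int f'(\theta)\,\bar e_\theta^{\,T}\Sigma^{-1}e_\theta\,d\theta\le C\lambda^d .$$
For every set of sites, the Kullback–Leibler divergence is therefore
$$\tfrac12\sum\{\varepsilon r_l-\log(1+\varepsilon r_l)\}\le C\varepsilon^2\lambda^d .$$
Take $\varepsilon$ to be a small multiple of $\lambda^{-d/2}$, and apply the two-point method (Tsybakov 2009, Chap. 2).

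**Step (b).** *Upper bound.* Take $W=[0,\lambda]^d$. If $W$ is not full, which has probability $O(\lambda^{-d})$, put $\rho^*=0$. Otherwise consider the dyadic subcubes of $W$ of sides $h_0,2h_0,\ldots,\lambda$, where $\frac12\mu^{-1/d}<h_0\le\mu^{-1/d}$. Let $Q(x)$ be the smallest full one containing $x$, and let $h(x)$ be its side. If $h(x)=2^jh_0$ with $j\ge1$, the next smaller cube containing $x$ is not full. Thus, counting $\pi_h$ as zero when $W$ is not full,
$$E\pi_{2^jh_0}\le C\exp(-2^{jd}/C).\tag{4.11}$$

Put $B=\mu^{1/d}$ and
$$\rho^*(t)=(2\pi)^{-d}\int_{|\theta|\le B}I(\theta)\cos(\theta^Tt)\,d\theta ,$$
which is in $\mathscr P_2$. By (4.11) and Minkowski's inequality, $E(\sum\pi_h^{1/4}h^{s/2})^4\le Ch_0^{2s}$. By (4.10), the expected integral of the squared conditional bias is then at most
$$C(\lambda^{-d}+\lambda^{-4}+B^dh_0^{2s}+B^{d-2s})\le C(\lambda^{-d}+\lambda^{-4}+\mu^{1-2s/d}).$$

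Given the sites, $\rho^*(t)$ is a quadratic form in the Gaussian process $Y(x)=w(x)\sum\ell_i(x)X(t_i)$. The form is defined by a self-adjoint operator on $L^2$ of norm at most 1. Its variance is therefore at most $2\iint\operatorname{cov}\{Y(x),Y(y)\}^2dx\,dy$. The covariance is bounded by $C\lambda^{-d}$, and vanishes if $|x-y|>1+2\sqrt d\max\{h(x),h(y)\}$. The variance is thus at most $C\lambda^{-d}\sum\pi_h(1+h)^d$, whose expectation is $O(\lambda^{-d})$ by (4.11). Integration over $|t|\le1$ completes the proof. ∎

### Proof of Theorem 3.4

In Step (b) of the proof of Theorem 3.1, take $a=\frac14$ and fix $\theta_0$ with $|\theta_0|=1$. Let $\mathscr E$ be the event that the sites leak at the first pair of scales in (4.9), so that $P(\mathscr E)\to1$. For that pair, (4.5) holds at $\theta_0$ with $\tau=\delta$, for a nonrandom $\delta\asymp\delta_n$. The function $\frac12\phi_{\theta_0,\delta}$ lies in $\mathscr S$, and on $\mathscr E$ its matrix is non-negative definite. Hence $\Delta\ge\frac12f(\theta_0)\delta$ on $\mathscr E$.

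Conversely, with probability tending to one there is a complete window for $B=1$. Apply (4.10) to it. If the matrix of $\phi\in\mathscr S$ is non-negative definite, the double sum is non-negative. So for all $\theta$,
$$\phi^\dagger(\theta)\ge-C(L_1^{-2}+h_1^s)\ge-C\delta_n.\qquad∎$$

### Proof of Theorem 3.5

Keep $\theta_0$, $\delta$ and $\mathscr E$ from the last proof. Put $\rho_\tau=\frac15\phi_{\theta_0,\tau}$ and $\mathscr L=\{\rho_\tau:-1\le\tau\le0\}$, which is contained in $\mathscr C$. We may assume that the maximum risk over $\mathscr L$ is finite. Then $e(\tau)=1_{\mathscr E}H(\rho_\tau)$ is a polynomial in $\tau$, of degree at most $k$, with values in $L^2(P\times dt)$. Denote the norm of that space by $\|\cdot\|_*$.

On $\mathscr E$, the function $H(\rho_\delta)+\rho_\delta$ is the expectation of $\rho^*$ at a genuine Gaussian vector. It is therefore a covariance function, and its Fourier transform is non-negative. On the other hand $\kappa(\theta_0,\omega)\le|\omega-\theta_0|^2$, so $\rho_\delta^\dagger(\omega)\le-C^{-1}\delta$ whenever $|\omega-\theta_0|^2\le\delta/2$. By Parseval's identity,
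$$\|e(\delta)\|_*^2\ge C^{-1}P(\mathscr E)\,\delta^{2+d/2}.$$

A real polynomial of degree at most $k$ that is bounded by 1 on $[-1,0]$ is bounded at $\delta$ by $T_k(1+2\delta)\le\exp(2k\delta^{1/2})$, where $T_k$ is the Chebyshev polynomial. Applying this to linear functionals of $e$ gives
$$\|e(\delta)\|_*\le\exp(2k\delta^{1/2})\sup_{-1\le\tau\le0}\|e(\tau)\|_* .$$
By Jensen's inequality, the square of the supremum does not exceed the maximum risk over $\mathscr L$. ∎

### Proof of Proposition 2.1

The first inequality is (2.3) of Hall and Patil (1994), and follows from $\psi\ge0$. For the second, put $B=(n\mu)^{1/(2s)}$ and
$$v_\theta(x,y)=\tfrac12(\lambda-2)^{-d}\{u(x,y)+u(y,x)\}X(x)X(y)\cos\{\theta^T(x-y)\}.$$
For $|\theta|\le B$, the moment formulae for Poisson sums give $E\{\tilde\psi(\theta)\mid X\}=\iint v_\theta$ and
$$\operatorname{var}\{\tilde\psi(\theta)\mid X\}=4\mu^{-1}\int\Big(\int v_\theta\,dy\Big)^2dx+2\mu^{-2}\iint v_\theta^2 .$$
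The last term has expectation at most $C\mu^{-2}\lambda^{-d}$. By Parseval's identity, the integral over all $\theta$ of the preceding term has expectation at most $C\mu^{-1}\lambda^{-d}$.

Finally, $\iint v_\theta$ is the cosine transform, over $|t|\le1$, of
$$(\lambda-2)^{-d}\int_{[1,\lambda-1]^d}X(x)X(x+t)\,dx .$$
This has mean $\rho(t)$ and, since $\rho$ has bounded range, variance $O(\lambda^{-d})$. Adding the contribution of $\psi^2$ from $|\theta|>B$, we obtain
$$E\int(\tilde\rho-\rho)^2\le C(\lambda^{-d}+B^d\lambda^{-d}\mu^{-2}+B^{d-2s}),$$
which is the stated bound. ∎

## References

Bilchouris, A., Olenko, A.: CovEsts: nonparametric autocovariance estimation and analysis. arXiv:2609.37154 (2026)

Borwein, P., Erdélyi, T.: Nikolskii-type inequalities for shift invariant function spaces. Proc. Am. Math. Soc. **134**, 3243–3246 (2006)

Bronez, T.P.: Spectral estimation of irregularly sampled multidimensional processes by generalized prolate spheroidal sequences. IEEE Trans. Acoust. Speech Signal Process. **36**, 1862–1873 (1988)

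Dahlhaus, R., Künsch, H.: Edge effects and efficient parameter estimation for stationary random fields. Biometrika **74**, 877–882 (1987)

Erdélyi, T., Musco, C., Musco, C.: Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340 (2020)

Geoga, C.J., Beckman, P.G.: Fast nonparametric spectral density estimation from irregularly sampled data. arXiv:2503.00492 (2025)

Hall, P., Fisher, N.I., Hoffmann, B.: On the nonparametric estimation of covariance functions. Ann. Stat. **22**, 2115–2134 (1994)

Hall, P., Patil, P.: Properties of nonparametric estimators of autocovariance for stationary random fields. Probab. Theory Relat. Fields **99**, 399–424 (1994)

Korovkin, P.P.: Linear Operators and Approximation Theory. Delhi: Hindustan Publishing, 1960

Masry, E.: Poisson sampling and spectral estimation of continuous-time processes. IEEE Trans. Inf. Theory **24**, 173–183 (1978)

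Matsuda, Y., Yajima, Y.: Fourier analysis of irregularly spaced data on $\mathbb R^d$. J. R. Stat. Soc. B **71**, 191–217 (2009)

Parzen, E.: On consistent estimates of the spectrum of a stationary time series. Ann. Math. Stat. **28**, 329–348 (1957)

Politis, D.N.: Higher-order accurate, positive semidefinite estimation of large-sample covariance and spectral density matrices. Econometric Theory **27**, 703–744 (2011)

Subba Rao, S.: Statistical inference for spatial statistics defined in the Fourier domain. Ann. Stat. **46**, 469–499 (2018)

Sznitman, A.-S.: Brownian Motion, Obstacles and Random Media. Berlin: Springer, 1998

Tsybakov, A.B.: Introduction to Nonparametric Estimation. New York: Springer, 2009

Wendland, H.: Scattered Data Approximation. Cambridge: Cambridge University Press, 2005
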